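\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lm}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\haus}{\mathcal H}
\newcommand{\leb}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Brenier maps for minimal flows of any dimension]{A Brenier-map approach to the decomposition of mass-minimizing normal currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a normal $k$-current in $\R^n$ which minimizes the mass for its boundary, possibly with a positive Lipschitz weight, is a superposition without cancellations of multiplicity-one Borel pieces of $C^1$ submanifolds of dimension $k$. The boundaries of the pieces are not controlled. For $k=1$ this follows from Smirnov's theorem, but for $2\leq k\leq n-2$ it is known to fail if minimality is dropped. The surfaces are produced by an optimal transport map. The same argument shows that every $k$-varifold in $\R^n$ with locally bounded first variation is a superposition of rectifiable varifolds, with no density assumption, and that its part of positive upper $k$-density is rectifiable of class $C^2$, with no integrality assumption.
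\end{abstract}

\maketitle

\section*{Introduction}

A minimal flow problem asks for the cheapest vector measure $v$ with prescribed divergence. When the cost is the total mass, this is Beckmann's problem \cite{Beck}. The unknown is Eulerian: it says how much goes through each point, and not which routes are used. Routes belong to the Lagrangian description, which is a measure $Q$ on curves. In \cite{San}, Santambrogio gives a short proof that optimal flows admit both descriptions. He smooths $v$, moves the mass with the Dacorogna--Moser map, and removes the smoothing by a semicontinuity argument. This reproves Smirnov's decomposition theorem \cite{Smi}, and implies that every minimizer of a strictly increasing functional of $|v|$ is induced by some $Q$. For Beckmann's problem, the curves are the segments of an optimal transport plan.

A vector measure is a current of dimension one, and the same problem can be posed in any dimension $k$. Given a $(k-1)$-dimensional boundary $\Gamma$ of finite mass, one solves
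$$\min\quad\left\{|T|(\R^n)\;:\;\partial T=\Gamma\right\}$$
among $k$-currents $T$ with real coefficients, where $|T|$ is the mass measure. This is the convex relaxation of Plateau's problem, and its dual is the search for a calibration. Again the unknown is Eulerian: it is a measure with values in $k$-vectors, possibly diffuse and singular, and no surface appears in its definition. The Lagrangian object should be a measure on $k$-dimensional surfaces. The question of \cite{San} then becomes: is every optimal $T$ a superposition of surfaces?

The strategy of \cite{San} is to decompose all flows first, and to use optimality only at the end. This cannot work here. Morgan asked whether normal currents are superpositions of integral currents (\cite[Problem 3.8]{Bro}). Zworski \cite{Zwo} observed that non-involutive fields of planes are an obstruction when neither mass nor boundary mass may be lost. The question was then relaxed, allowing rectifiable pieces and giving up any control on their boundaries (see \cite{AlbMas}). Schioppa \cite{Sch} showed that even this version fails: for $k\geq2$ there is a nonzero normal $k$-current in $\R^{k+2}$ whose support is purely unrectifiable, and hence meets every $C^1$ surface of dimension $k$ in a set of zero area.

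It is not clear that optimality should exclude such objects. The real and the integer Plateau problems have different minimal values in general \cite{LCY}. These values were recently shown to be comparable \cite{Fill} (see also \cite{RY}), but this does not describe the real minimizers. Positive closed currents in $\mathbb C^2$ are minimizing, and yet their support may contain no holomorphic disc \cite{Duj}. As for regularity theory, Allard's rectifiability theorem \cite{All} requires a positive $k$-dimensional density, which a diffuse minimizer does not have. Without density assumptions, the closest results we know are those of De Philippis and Rindler \cite{DPR} and of Arroyo-Rabasa, De Philippis, Hirsch and Rindler \cite{ADHR}. They imply that the mass measure is absolutely continuous with respect to the $k$-dimensional integral-geometric measure. However, this conclusion holds for all normal currents, including Schioppa's.

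In this paper we show that the answer is positive, for all $k$ and $n$. Every minimizer of the mass, with a positive Lipschitz weight if one wishes, is a superposition without cancellations of Borel pieces of $C^1$ submanifolds, and almost every piece is itself optimal (Theorems \ref{local} and \ref{global}). In particular, a minimizer gives no mass to purely $k$-unrectifiable sets. Optimality is used at the beginning, and only through one consequence: the stress tensor of $T$, which is symmetric and positive semidefinite, has a measure as its divergence. The main result of Section 1 (Theorem \ref{main}) says that such a tensor is made of $k$-dimensional surfaces wherever its rank is at least $k$.

This has two consequences for varifolds with locally bounded first variation (Theorem \ref{varifolds}). First, each of them is a superposition of rectifiable varifolds, which is a form of Allard's theorem without the density assumption. Second, the part with positive upper density is rectifiable of class $C^2$. This was proved by Menne \cite{Men} for integral varifolds, and by Santilli \cite{Sant} for rectifiable varifolds with bounded mean curvature and density bounded from below. To our knowledge the general case is new.

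The proof keeps the three steps of \cite{San}, namely smoothing, transport and passage to the limit, with a different transport map. We send the uniform measure on a ball onto the mass measure by Brenier's map $\nabla\phi$. This map is differentiable almost everywhere, so it sends surfaces to surfaces unless its differential collapses them. We prove that it does not (Lemma \ref{range}). Testing a positive tensor against a Brenier potential is an idea from the transport proofs of the isoperimetric inequality. It was used by Serre \cite{Ser} for tensors of full rank, and by Castillon \cite{Cas} and Brendle--Eichmair \cite{BreEic} for smooth submanifolds. The new point is that this estimate survives the limit towards an arbitrary singular measure, as a pointwise lower bound on the range of $\nabla^2\phi$. Two theorems of Alberti \cite{Alb91,Alb94} then turn this bound into surfaces.

Our decomposition is weaker than the one available for $k=1$, since nothing is said about the boundaries of the pieces. Remark \ref{wermer} explains why the pieces cannot be taken closed where $T$ is closed, and Remark \ref{monotone} why arbitrary increasing costs cannot be allowed.

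\section{Intensities, flows and stresses for measures on surfaces}

\subsection{Definitions and basic facts}

Throughout the paper $U\subset\R^n$ is open and $1\leq k\leq n$. We denote by $G$ the compact set of simple unit $k$-vectors. For $\tau\in G$, $[\tau]$ is the associated plane and $P_\tau$ the orthogonal projection onto it. For matrices we write $A:B=\tr(A^tB)$. Submanifolds are embedded. A Borel set is \emph{purely $k$-unrectifiable} if it meets every $k$-dimensional $C^1$ submanifold in an $\haus^k$-negligible set; we do not require it to have $\sigma$-finite measure.

For currents we follow \cite{Fed}. In particular the mass measure $|T|$ is defined by duality with the comass $\|\alpha\|=\max_{\tau\in G}\langle\alpha,\tau\rangle$, and $T$ is \emph{locally normal} if $T$ and $\partial T$ have locally finite mass.

An \emph{oriented varifold} is a positive Radon measure $V$ on $U\times G$. Its projection on $U$ is denoted by $|V|$. It defines a current $T_V$ and a matrix-valued measure $A_V$ through
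$$T_V(\alpha)=\int\langle\alpha(x),\tau\rangle\,dV(x,\tau),\qquad\int F:dA_V=\int F(x):P_\tau\,dV(x,\tau).$$

A \emph{patch} is a pair $(E,\tau)$, where $E\subset U$ is a Borel subset of a $k$-dimensional $C^1$ submanifold $\Sigma$, and $\tau:E\to G$ is a Borel map with $[\tau(x)]=T_x\Sigma$. A \emph{plan} is a $\sigma$-finite measure space $(\Lambda,Q)$ with a family of patches $(E_\omega,\tau_\omega)_{\omega\in\Lambda}$ such that
$$\int\Phi\,dV_Q:=\int_\Lambda\left(\int_{E_\omega}\Phi(x,\tau_\omega(x))\,d\haus^k(x)\right)dQ(\omega)$$
defines a Radon measure $V_Q$. It is part of the definition that the inner integral is measurable in $\omega$ for every Borel function $\Phi\geq0$. By analogy with \cite{San}, the \emph{intensity} of the plan is $i_Q:=|V_Q|$ and its \emph{flow} is $T_Q:=T_{V_Q}$. Thus $T_Q=\int T_\omega\,dQ$, where $T_\omega$ is the multiplicity-one rectifiable current carried by $(E_\omega,\tau_\omega)$. We have $|T_Q|\leq i_Q$, and equality means that there are no cancellations. A countable sum of varifolds induced by plans, if it is a Radon measure, is induced by the disjoint union of the plans.

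Finally, a \emph{stress} is a Radon measure $A$ on $U$, with values in symmetric positive semidefinite matrices, such that every point has an open neighborhood $O\subset U$ on which
\begin{equation}\label{stress}
\left|\int\nabla^2u:dA\right|\leq C_O\|u\|_{C^1}\qquad\mbox{for all }u\in C_c^\infty(O).
\end{equation}
This holds in particular when $\nabla\cdot A$ is a Radon measure. We always write $A=S\mu$ with $\mu=\tr A$, so that $S$ is a Borel field of positive semidefinite matrices of trace $1$.

\begin{prop}\label{basic}
\emph{(a)} The intensity of a plan vanishes on purely $k$-unrectifiable sets, and in particular on $\haus^k$-negligible sets. If $\Sigma$ is a $k$-dimensional $C^1$ submanifold, then $[\tau]=T_x\Sigma$ for $V_Q$-a.e. $(x,\tau)$ with $x\in\Sigma$.

\emph{(b)} Every current $T$ of locally finite mass is of the form $T_V$ with $|V|=|T|$.

\emph{(c)} If $A_V=S\mu$ with $\mu=\tr A_V$, then $\mu=k|V|$ and $[\tau]\subset\im S(x)$ for $V$-a.e. $(x,\tau)$.

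\emph{(d)} If $A$ is a stress, there are a partition of unity $(\chi_j)\subset C_c^\infty(U)$ and constants $M_j$ such that $\int\chi_j\nabla^2u:dA\leq M_j\Lip(u)$ for all Lipschitz $u\in C^\infty(\R^n)$.
\end{prop}

\begin{proof}
Both properties in (a) hold for each patch, since two $k$-dimensional $C^1$ submanifolds have the same tangent plane at $\haus^k$-a.e. common point. We then integrate in $\omega$.

For (b), after splitting $U$ into countably many Borel sets, we may suppose that $T$ is carried by a compact set $K$. The functions $(x,\tau)\mapsto\langle\alpha(x),\tau\rangle$ form a subspace of $C(K\times G)$, on which $T$ is a functional of norm $|T|(K)$. By the Hahn--Banach theorem it is represented by a signed measure of total variation $|T|(K)$. Let $V$ be the sum of its positive part and of the image of its negative part under $(x,\tau)\mapsto(x,-\tau)$. Then $T_V=T$, whence $|T|\leq|V|$, and these two measures have the same total mass.

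For (c), disintegrate $V$ as $|V|\otimes\nu_x$. Then $kS(x)=\int P_\tau\,d\nu_x(\tau)$. If $S(x)q=0$ we get $\int|P_\tau q|^2d\nu_x=0$, so $\nu_x$-a.e. plane is orthogonal to $\ker S(x)$.

For (d), take a partition of unity subordinate to the neighborhoods in \eqref{stress}. We may subtract a constant from $u$ so that it vanishes at a point of $\spt\chi_j$. Then $\|\chi_ju\|_{C^1}$ and $\|\chi_j\nabla^2u-\nabla^2(\chi_ju)\|_\infty$ are both bounded by a constant times $\Lip(u)$, and we apply \eqref{stress} to $\chi_ju$.
\end{proof}

\subsection{The role of Brenier's map}

We recall Alexandrov's theorem in the following form (see \cite[Theorem 14.25]{Vil}). The distributional Hessian $D^2f$ of a convex function $f$ is a positive semidefinite Radon measure. If $\nabla^2f$ is the density of its absolutely continuous part, then for a.e. $x$ the function $f$ is differentiable at $x$ and
\begin{equation}\label{alex}
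\sup_{p\in\partial f(x+h)}|p-\nabla f(x)-\nabla^2f(x)h|=o(|h|).
\end{equation}
In particular $\nabla f$ is approximately differentiable a.e., with differential $\nabla^2f$.\smallskip

\noindent{\bf Construction.} Let $B$ be the open unit ball of $\R^n$ and $\lambda$ the uniform probability measure on it. Let $\mu$ be a probability measure supported in a ball of radius $R$ centered at the origin. By the theorem of Brenier and McCann \cite{Bre,McC}, there is a unique convex function $\phi:B\to\R$ with $\phi(0)=0$ and $(\nabla\phi)_\#\lambda=\mu$. It is $R$-Lipschitz, and we call it the \emph{potential} of $\mu$. Its \emph{conjugate}
$$\psi(x):=\sup_{\xi\in B}\;\big(x\cdot\xi-\phi(\xi)\big)$$
is convex and $1$-Lipschitz on $\R^n$, and
\begin{equation}\label{conj}
\xi\in B,\quad p\in\partial\phi(\xi)\quad\Longrightarrow\quad\xi\in\partial\psi(p).
\end{equation}
Suppose now that $\mu$ is absolutely continuous. Then, for a.e. $\xi$, property \eqref{alex} holds both for $\phi$ at $\xi$ and for $\psi$ at $\nabla\phi(\xi)$. Applying \eqref{conj} at $\xi+h$ and expanding twice, we find $h=\nabla^2\psi(\nabla\phi(\xi))\nabla^2\phi(\xi)h+o(|h|)$. Hence $\nabla^2\phi(\xi)$ is invertible and
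\begin{equation}\label{inverse}
\nabla^2\psi(\nabla\phi(\xi))=\nabla^2\phi(\xi)^{-1}\qquad\mbox{for a.e. }\xi\in B.
\end{equation}

When $\mu$ is singular, $\nabla^2\phi$ is degenerate almost everywhere. The next lemma says that it cannot degenerate in the directions carried by a stress.

\begin{lm}\label{range}
Let $\mu$ be a compactly supported probability measure on $\R^n$, and $S$ a Borel field of symmetric positive semidefinite matrices of trace $1$. Suppose that, for some $M\geq0$,
\begin{equation}\label{hyp}
\int S:\nabla^2u\,d\mu\leq M\Lip(u)\qquad\mbox{for all convex Lipschitz }u\in C^\infty(\R^n).
\end{equation}
Then the potential $\phi$ of $\mu$ satisfies
$$\im S(\nabla\phi(\xi))\subset\im\nabla^2\phi(\xi)\qquad\mbox{for a.e. }\xi\in B.$$
\end{lm}

\begin{proof}
\emph{Smoothing.} Let $\eta_\ve\geq0$, for $\ve<1$, be an even smooth mollifier supported in the ball of radius $\ve$. Set $\mu_\ve=\mu*\eta_\ve$ and $A_\ve=(S\mu)*\eta_\ve$. We can write $A_\ve=S_\ve\mu_\ve$, where $S_\ve$ is positive semidefinite with trace $1$. Let $\phi_\ve$ be the potential of $\mu_\ve$ and $\psi_\ve$ its conjugate. Since $A_\ve$ and the singular part of $D^2\psi_\ve$ are positive semidefinite,
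$$\int S_\ve:\nabla^2\psi_\ve\,d\mu_\ve\leq\int A_\ve:dD^2\psi_\ve=\int S:\nabla^2(\psi_\ve*\eta_\ve)\,d\mu\leq M.$$
The last inequality is \eqref{hyp}, because $\psi_\ve*\eta_\ve$ is smooth, convex and $1$-Lipschitz. By \eqref{inverse}, this reads
\begin{equation}\label{apriori}
\int S_\ve(\nabla\phi_\ve):(\nabla^2\phi_\ve)^{-1}\,d\lambda\leq M.
\end{equation}

If $\Sigma$ is positive semidefinite with trace $1$, $H$ is positive definite and $|q|\leq1$, then $0\leq q\cdot\Sigma q\leq1$, and therefore
$$q\cdot\Sigma q\leq|\Sigma^{1/2}q|=|\Sigma^{1/2}H^{-1/2}H^{1/2}q|\leq(\Sigma:H^{-1})^{1/2}(q\cdot Hq)^{1/2}.$$
Take $q\in C_c(B;\R^n)$ with $|q|\leq1$. We apply this inequality with $\Sigma=S_\ve(\nabla\phi_\ve)$ and $H=\nabla^2\phi_\ve$, and integrate. The Cauchy--Schwarz inequality and \eqref{apriori} give
\begin{equation}\label{linear}
\left(\int q\cdot S_\ve(\nabla\phi_\ve)q\,d\lambda\right)^2\leq M\int q\cdot\nabla^2\phi_\ve\,q\,d\lambda\leq\frac{M}{|B|}\int q\otimes q:dD^2\phi_\ve.
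\end{equation}

\emph{Passage to the limit.} The functions $\phi_\ve$ are equi-Lipschitz and vanish at $0$. Along a sequence $\ve\to0$ they converge uniformly to a convex function, and their gradients converge a.e. The gradient of the limit sends $\lambda$ onto $\mu$, so the limit is $\phi$. The positive semidefinite measures $D^2\phi_\ve$ converge to $D^2\phi$ as distributions on $B$, and hence in duality with $C_c(B)$. This takes care of the right-hand side of \eqref{linear}.

For the left-hand side, we claim that $S_\ve(\nabla\phi_\ve)\to S(\nabla\phi)$ in $L^1(\lambda)$. Let $F$ be a compactly supported continuous matrix field, with modulus of continuity $m_F$. Then
\begin{align*}
\int|S_\ve-F|\,d\mu_\ve&=\int\left|\int(S(y)-F(x))\,\eta_\ve(x-y)\,d\mu(y)\right|dx\\
&\leq\int|S-F|\,d\mu+m_F(\ve).
\end{align*}
Moreover $F(\nabla\phi_\ve)\to F(\nabla\phi)$ in $L^1(\lambda)$ by dominated convergence. Since $\nabla\phi_\ve$ and $\nabla\phi$ send $\lambda$ onto $\mu_\ve$ and $\mu$ respectively, the triangle inequality gives
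$$\limsup_{\ve\to0}\int|S_\ve(\nabla\phi_\ve)-S(\nabla\phi)|\,d\lambda\leq2\int|S-F|\,d\mu.$$
The right-hand side can be made arbitrarily small, which proves the claim. We obtain
\begin{equation}\label{limit}
\left(\int q\cdot S(\nabla\phi)q\,d\lambda\right)^2\leq\frac{M}{|B|}\int q\otimes q:dD^2\phi.
\end{equation}

\emph{Conclusion.} By Lusin's theorem for the Radon measure $\lambda+\tr D^2\phi$, inequality \eqref{limit} extends to every Borel field $q$ with $|q|\leq1$ which vanishes outside a compact subset of $B$. Let $N$ be a Lebesgue-negligible Borel set carrying the singular part of $D^2\phi$, and let $\Pi(\xi)$ be the orthogonal projection onto $\ker\nabla^2\phi(\xi)$. For $r<1$ and a vector $e_i$ of the canonical basis, take $q=\Pi e_i$ on $\{|\xi|\leq r\}\setminus N$ and $q=0$ elsewhere. The right-hand side of \eqref{limit} vanishes. As $S$ is positive semidefinite, we deduce $S(\nabla\phi)\Pi e_i=0$ a.e. in $\{|\xi|\leq r\}$. Thus $\ker\nabla^2\phi\subset\ker S(\nabla\phi)$ a.e. in $B$. Both matrices are symmetric, and we conclude by taking orthogonal complements.
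\end{proof}

To build surfaces from this information we use two results of Lusin type. Let $D\subset\R^N$ be bounded and open, $N\geq2$, and let $\delta>0$.
\begin{itemize}
\item[(L1)] If $g:D\to\R^n$ is approximately differentiable a.e., there is a $C^1$ map which coincides with $g$ outside a set of measure less than $\delta$ (\cite[3.1.16]{Fed}). Its differential equals the approximate differential $Dg$ a.e. on the coincidence set.
\item[(L2)] If $F:D\to\R^{m\times N}$ is any Borel map, there is $f\in C^1(D;\R^m)$ with $Df=F$ outside a set of measure less than $\delta$ (\cite[Theorem 1]{Alb91}, applied to each row).
\end{itemize}
The second result is what allows one to ignore Frobenius' condition. This way of using it is known; compare \cite{AlbMas}.

\begin{lm}\label{slice}
Let $N>k$ and let $D\subset\R^N$ be bounded and open. Let $g:D\to U$, $\tau:D\to G$ and $h:D\to[0,\infty)$ be Borel maps, with $h$ integrable and $g$ approximately differentiable a.e. Suppose that $[\tau(y)]\subset\im Dg(y)$ for a.e. $y$ with $h(y)>0$. Then $(g,\tau)_\#(h\leb^N)$ is induced by a plan.
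\end{lm}

\begin{proof}
For a.e. $y\in\{h>0\}$ there is a unique $k$-plane $L(y)\subset(\ker Dg(y))^\perp$ which is mapped by $Dg(y)$ onto $[\tau(y)]$. Let $J(y)>0$ be the Jacobian of $Dg(y)$ restricted to $L(y)$. Choose, in a Borel way, an $(N-k)\times N$ matrix $F(y)$ whose rows are an orthonormal basis of $L(y)^\perp$.

By (L1) and (L2), the set $\{h>0\}$ is, up to a negligible set, a countable disjoint union of Borel sets $K_i$ on which
$$g=g_i,\qquad Dg=Dg_i,\qquad F=Df_i$$
for some $C^1$ maps $g_i$ and $f_i$. At each point of $K_i$ the differential $Df_i$ is onto, and $(Dg_i,Df_i)$ is injective, because $Dg$ is injective on $\ker F=L$. After subdividing the sets $K_i$, we may therefore suppose that $K_i$ lies in an open set $O_i$ on which $f_i$ is a submersion and $(g_i,f_i)$ is an embedding.

For $c\in\R^{N-k}$, the level set $O_i\cap\{f_i=c\}$ is then a $C^1$ submanifold of dimension $k$, possibly empty, and $g_i$ maps it diffeomorphically onto a $C^1$ submanifold $\Sigma_{i,c}$ of $\R^n$. If $y\in K_i$ and $f_i(y)=c$, the level set is tangent to $L(y)$ at $y$, so $\Sigma_{i,c}$ is tangent to $[\tau(y)]$ at $g(y)$. For $\omega=(i,c,t)$ with $t>0$, set
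$$K_\omega=K_i\cap\{f_i=c\}\cap\{h>tJ\},\qquad E_\omega=g(K_\omega),\qquad\tau_\omega(g(y))=\tau(y)\ \mbox{ for }y\in K_\omega.$$
Then $(E_\omega,\tau_\omega)$ is a patch. The coarea factor of $f_i$ equals $1$ on $K_i$. Hence the coarea formula, the identity $h=J\int_0^\infty\mathbf 1_{\{h>tJ\}}\,dt$ and the area formula give, for Borel $\Phi\geq0$,
\begin{align*}
\int_{K_i}\Phi(g,\tau)\,h\,dy&=\int_{\R^{N-k}}\int_0^\infty\left(\int_{K_{(i,c,t)}}\Phi(g,\tau)\,J\,d\haus^k\right)dt\,dc\\
&=\int_{\R^{N-k}}\int_0^\infty\left(\int_{E_{(i,c,t)}}\Phi(x,\tau_{(i,c,t)}(x))\,d\haus^k(x)\right)dt\,dc.
\end{align*}
The inner integral is measurable in $(c,t)$, by Fubini's theorem in local coordinates which straighten $f_i$. Summing over $i$, we get a plan on $\Lambda=\mathbb N\times\R^{N-k}\times(0,\infty)$, where $Q$ is the product of the counting and Lebesgue measures.
\end{proof}

We can now prove the decomposition theorem.

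\begin{teo}\label{main}
Let $A=S\mu$ be a stress on $U$. Let $V$ be an oriented $k$-varifold such that $|V|\ll\mu$ and $[\tau]\subset\im S(x)$ for $V$-a.e. $(x,\tau)$. Then $V=V_Q$ for some plan. In particular,
$$\mu\big(E\cap\{\rank S\geq k\}\big)=0$$
for every purely $k$-unrectifiable Borel set $E$.
\end{teo}

\begin{proof}
Take the partition of unity of Proposition \ref{basic}(d). It is enough to show that each $\chi_jV$ is induced by a plan. We may assume $\int\chi_j\,d\mu>0$. The probability measure $\mu_j:=\chi_j\mu/\int\chi_j\,d\mu$ has compact support in $U$ and satisfies \eqref{hyp}. Let $\phi$ be its potential.

Disintegrate $\chi_jV=(\theta\mu_j)\otimes\nu_x$, where $\theta\in L^1(\mu_j)$ is nonnegative and the $\nu_x$ are probability measures on $G$. Choose a Borel map $\sigma:U\times(0,1)\to G$ such that $\sigma(x,\cdot)$ sends the Lebesgue measure onto $\nu_x$. (Identify $G$ with a Borel subset of $\R$ and take quantile functions.) On $D=B\times(0,1)\subset\R^{n+1}$ define, outside a negligible set,
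$$g(\xi,s)=\nabla\phi(\xi),\qquad\tau(\xi,s)=\sigma(\nabla\phi(\xi),s),\qquad h(\xi,s)=\frac{\theta(\nabla\phi(\xi))}{|B|}.$$
Then $\chi_jV=(g,\tau)_\#(h\leb^{n+1})$. The map $g$ is approximately differentiable a.e., with $\im Dg(\xi,s)=\im\nabla^2\phi(\xi)$. By the assumption on $V$ and by Lemma \ref{range}, a.e. on $\{h>0\}$ we have
$$[\tau]\subset\im S(g)\subset\im Dg.$$
Lemma \ref{slice} provides the plan.

For the last assertion, choose on $\{\rank S\geq k\}$ a Borel field $\tau(x)\in G$ with $[\tau(x)]\subset\im S(x)$. Let $V$ be the image under $x\mapsto(x,\tau(x))$ of the restriction of $\mu$ to this set. Then $V=V_Q$, and we apply Proposition \ref{basic}(a).
\end{proof}

\begin{rem}
A bound on the divergence is not enough for this conclusion. Schioppa's $2$-current in $\R^4$ \cite{Sch} is an antisymmetric matrix-valued measure of rank $2$, whose divergence is a measure and whose support is purely $2$-unrectifiable.
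\end{rem}

\begin{rem}
Condition \eqref{stress} involves only the double divergence of $A$. Suppose that a positive Radon measure $m$ solves the stationary Fokker--Planck equation $\sum\partial_{ij}(a_{ij}m)=\nabla\cdot(bm)$, where $a$ is symmetric positive semidefinite and $a,b\in L^1_{loc}(m)$. Then $am$ is a stress. Hence, on $\{\rank a\geq k\}$, the measure $m$ does not charge purely $k$-unrectifiable sets. For $k=n$ this is the absolute continuity proved in \cite{BKR}.
\end{rem}

\section{Application to optimal flows of dimension $k$}

Let $w:U\to(0,\infty)$ be locally Lipschitz. A locally normal $k$-current $T$ in $U$ is \emph{locally optimal} for $w$ if every point of $U$ is the center of an open ball $O$, compactly contained in $U$, such that
$$\int_Ow\,d|T|\leq\int_Ow\,d|T+Z|$$
for every $k$-cycle $Z$ of finite mass with compact support in $O$. We do not assume $\partial T=0$. The boundary may be spread over the whole support of $T$, as it often is in Beckmann's problem.

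\begin{teo}\label{local}
Let $T$ be a locally normal $k$-current in $U$ which is locally optimal for a positive, locally Lipschitz weight $w$. Then there is a plan such that $T=T_Q$ and $|T|=i_Q$. In particular, $|T|$ vanishes on purely $k$-unrectifiable sets.
\end{teo}

\begin{proof}
Write $T=T_V$ with $|V|=|T|$, as in Proposition \ref{basic}(b). We show that $A_{wV}$ is a stress.

Fix a ball $O$ as above and $X\in C_c^\infty(O;\R^n)$. Set $f_s(x)=H(s,x)=x+sX(x)$. For small $s$ this is a diffeomorphism which equals the identity outside $\spt X$. For small $t>0$, the currents
$$R_t=H_\#([0,t]\times T),\qquad N_t=H_\#([0,t]\times\partial T)$$
are supported in $\spt X$, and the homotopy formula (\cite[4.1.9]{Fed}) gives
$$T+\partial R_t=(f_t)_\#T-N_t.$$
Thus $Z=\partial R_t$ is an admissible cycle. Since $\partial_sH=X$, we have
$$|N_t|(O)\leq t\,\|X\|_\infty\,|\partial T|(O)+O(t^2).$$

The current $(f_t)_\#T$ acts by $\alpha\mapsto\int\langle\alpha(f_t(x)),\Lambda_kDf_t(x)\tau\rangle\,dV$. The $k$-vector $\Lambda_kDf_t(x)\tau$ is simple, and its norm is $1+tP_\tau:DX(x)+O(t^2)$. Therefore
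\begin{align*}
\int_Ow\,d|(f_t)_\#T|&\leq\int_{O\times G}w(f_t(x))\,|\Lambda_kDf_t(x)\tau|\,dV\\
&\leq\int_Ow\,d|T|+t\int wP_\tau:DX\,dV+t\Lip(w|_O)\|X\|_\infty|T|(O)+O(t^2).
\end{align*}
We use the optimality of $T$, divide by $t$ and let $t\to0$. Doing the same with $-X$, we get
\begin{equation}\label{firstvar}
\left|\int DX:dA_{wV}\right|\leq\Big(\Lip(w|_O)\,|T|(O)+\big(\sup_Ow\big)\,|\partial T|(O)\Big)\|X\|_\infty.
\end{equation}
The choice $X=\nabla u$ shows that $A_{wV}$ is a stress.

The measures $V$ and $wV$ have the same negligible sets. By Proposition \ref{basic}(c), applied to $wV$, the assumptions of Theorem \ref{main} hold for $V$ and $A=A_{wV}$. Hence $V=V_Q$, which gives $T=T_Q$ and $|T|=i_Q$. The last assertion follows from Proposition \ref{basic}(a).
\end{proof}

We now turn to the $k$-dimensional Beckmann problem. Let $\Omega\subset\R^n$ be compact and convex, and let $w:\Omega\to(0,\infty)$ be Lipschitz. Given a $(k-1)$-current $\Gamma$, consider
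$$(PB_\Gamma)\qquad\min\quad\left\{F(T):=\int w\,d|T|\;:\;\spt T\subset\Omega,\ |T|(\Omega)<\infty,\ \partial T=\Gamma\right\}.$$
By weak compactness, a solution exists as soon as there is one competitor. For $k=1$ and $w=1$, it is shown in \cite{San} that every solution is made of segments. The counterpart of a segment is here a patch which is optimal for its own boundary.

\begin{teo}\label{global}
Suppose that $\Gamma$ has finite mass, and let $T$ be any solution of $(PB_\Gamma)$. Then there is a plan, with patches contained in $\Omega$, such that
$$T=\int T_\omega\,dQ(\omega),\qquad|T|=\int|T_\omega|\,dQ(\omega),$$
and such that $T_\omega$ solves $(PB_{\partial T_\omega})$ for $Q$-a.e. $\omega$.
\end{teo}

\begin{proof}
Let $p:\R^n\to\Omega$ be the nearest point projection, which is $1$-Lipschitz. If $Z$ is a compactly supported cycle of finite mass, then $T+Z$ is normal, and $p_\#(T+Z)$ is a competitor in $(PB_\Gamma)$. Hence
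$$\int w\circ p\;d|T|=F(T)\leq F(p_\#(T+Z))\leq\int w\circ p\;d|T+Z|.$$
So $T$ is locally optimal in $\R^n$ for the weight $w\circ p$, and Theorem \ref{local} provides the plan. Since $i_Q$ is concentrated on $\Omega$, we can replace $E_\omega$ by $E_\omega\cap\Omega$.

It remains to prove that the patches are optimal. Endow the continuous $k$-forms on $\Omega$ with the norm $\max_\Omega\|\alpha\|/w$. The dual space consists of the currents of finite mass supported in $\Omega$, with norm $F$. Let $m$ be the norm of the restriction of $T$ to the subspace of the forms $d\beta$ with $\beta$ smooth. Clearly $m\leq F(T)$. By the Hahn--Banach theorem this restriction extends to a current $R$ with $F(R)=m$, and $\partial R=\Gamma$. Thus $m=F(T)$, and there are smooth forms $\beta_j$ with $\|d\beta_j\|\leq w$ on $\Omega$ and $T(d\beta_j)\to F(T)$. This means that
$$\int\big(F(T_\omega)-T_\omega(d\beta_j)\big)\,dQ(\omega)\to0.$$
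The integrand is nonnegative, so along a subsequence it tends to $0$ for $Q$-a.e. $\omega$. For such an $\omega$, every competitor $R$ in $(PB_{\partial T_\omega})$ satisfies
$$F(R)\geq R(d\beta_j)=T_\omega(d\beta_j)\to F(T_\omega).\qedhere$$
\end{proof}

\begin{rem}\label{wermer}
A closed, strongly positive current $T$ of bidimension $(p,p)$ in an open subset of $\mathbb C^d$ is calibrated by the normalized $p$-th power of the K\"ahler form. It is therefore locally optimal for $w=1$. By Theorem \ref{local} and the equality case in Wirtinger's inequality, $T$ is a superposition of patches whose tangent planes are a.e. complex.

This class also shows that the pieces cannot be required to be cycles where $T$ is a cycle. There is a nonzero closed positive current in the bidisc whose support contains no holomorphic disc \cite{Duj}. Suppose that, in some open set meeting its support, it were a superposition without cancellations of locally integral cycles. Almost all of them would be positive and carried by $\spt T$. By King's theorem \cite{King} they would be sums of complex curves, and hence zero, a contradiction.
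\end{rem}

\begin{rem}\label{monotone}
For $k=1$, any increasing functional of the mass measure which has a minimizer has one induced by a plan \cite{San}. This fails for $2\leq k\leq n-2$. Multiplying Schioppa's current by a suitable cut-off function, we get a normal current with nonzero boundary $\Gamma$ and compact, purely $k$-unrectifiable support $K$. Take as cost the mass for currents supported in $K$, and $+\infty$ for the others. Minimizers with boundary $\Gamma$ exist, and none of them is a $T_Q$, because $i_Q(K)=0$ for every plan.

Superlinear costs of congestion type create no such difficulty. Their competitors are absolutely continuous, and Theorem \ref{main} applies with the stress $A=I\leb^n$.
\end{rem}

\section{Application to varifolds}

On the part of $\mu$ which is exactly $k$-dimensional, the fibers of Brenier's map must be large, and this gives one more order of regularity. We use the following theorem of Alberti \cite{Alb94}. If $\psi$ is convex on $\R^n$ and $1\leq k<n$, the set $\{x:\dim\partial\psi(x)\geq n-k\}$ can be covered by countably many $k$-dimensional $C^2$ submanifolds and an $\haus^k$-negligible set.

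\begin{prop}\label{second}
Let $A=S\mu$ be a stress on $U$ and $1\leq k<n$. Let $E\subset\{\rank S\geq k\}$ be a Borel set of $\sigma$-finite $\haus^k$ measure. Then $\mu$-almost all of $E$ can be covered by countably many $k$-dimensional submanifolds of class $C^2$.
\end{prop}

\begin{proof}
As in the proof of Theorem \ref{main}, it is enough to consider one of the measures $\mu_j$. Let $\phi$ be its potential and $\psi$ the conjugate. Let $Y$ be a Borel set containing $\{\dim\partial\psi\geq n-k\}$, and consisting of countably many $C^2$ submanifolds of dimension $k$ and of an $\haus^k$-negligible set. By Theorem \ref{main}, the intersection of this last set with $E$ is $\mu$-negligible. So we only have to show that $N:=E\setminus Y$ is $\mu_j$-negligible.

Suppose it is not. By Lemma \ref{range}, $\rank\nabla^2\phi\geq k$ a.e. on $(\nabla\phi)^{-1}(N)$, which has positive measure. By (L1), we find a compact set $K\subset(\nabla\phi)^{-1}(N)$ of positive measure, a $C^1$ map $g$ equal to $\nabla\phi$ on $K$, and a coordinate projection $\pi:\R^n\to\R^k$ such that $D(\pi\circ g)$ has rank $k$ on $K$. The coarea formula gives
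\begin{equation}\label{fibers}
\int_{\R^k}\haus^{n-k}\big(K\cap\{\pi\circ g=c\}\big)\,dc>0.
\end{equation}
On the other hand, \eqref{conj} implies
$$K\cap\{\pi\circ g=c\}\subset\bigcup_{x\in N\cap\pi^{-1}(c)}\partial\psi(x).$$
Since $N$ has $\sigma$-finite $\haus^k$ measure, the set $N\cap\pi^{-1}(c)$ is countable for a.e. $c$, by Eilenberg's inequality (\cite[2.10.25]{Fed}). For $x\in N$ the convex set $\partial\psi(x)$ has dimension less than $n-k$, so it is $\haus^{n-k}$-negligible. This contradicts \eqref{fibers}.
\end{proof}

A $k$-varifold $W$ in the usual sense \cite{All} is a positive Radon measure on the product of $U$ and the set of unoriented $k$-planes. Its first variation is $X\mapsto\int P:DX(x)\,dW(x,P)$, where a plane is identified with the projection onto it. The first variation is \emph{locally bounded} if it is represented by a Radon measure. We write $|W|$ for the weight of $W$.

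\begin{teo}\label{varifolds}
Let $1\leq k<n$ and let $W$ be a $k$-varifold in $U\subset\R^n$ with locally bounded first variation.

\emph{(a)} $W$ is a superposition of the multiplicity-one rectifiable varifolds carried by the patches of a plan. In particular, $|W|$ vanishes on purely $k$-unrectifiable sets.

\emph{(b)} The restriction of $W$ to the points of
$$E=\Big\{x\in U\;:\;\limsup_{r\to0}\,r^{-k}|W|(B(x,r))>0\Big\}$$
is a rectifiable varifold, concentrated on countably many $k$-dimensional submanifolds of class $C^2$. In particular, every rectifiable varifold with real multiplicities and locally bounded first variation is rectifiable of class $C^2$.
\end{teo}

\begin{proof}
Lift $W$ to an oriented varifold $V$ by giving equal weights to the two orientations of each plane. The first variation of $W$ is $-\nabla\cdot A_V$, so $A_V=S\mu$ is a stress. Part (a) follows from Proposition \ref{basic}(c), Theorem \ref{main} and Proposition \ref{basic}(a).

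For (b), the set $E$ has $\sigma$-finite $\haus^k$ measure by the usual density estimates (\cite[2.10.19]{Fed}). Moreover $\rank S\geq k$ holds $\mu$-a.e., by Proposition \ref{basic}(c). Proposition \ref{second} then covers $|W|$-almost all of $E$ by $C^2$ submanifolds. By Proposition \ref{basic}(a), on each of them $|W|$ is absolutely continuous with respect to $\haus^k$, and $W$ is concentrated on the tangent planes. Finally, a rectifiable varifold has positive density almost everywhere.
\end{proof}

\begin{rem}
By \eqref{firstvar}, Theorem \ref{varifolds} applies to the varifold $wV$ of a locally optimal current $T$ of dimension $k<n$. Hence the part of $|T|$ with positive upper $k$-density is carried by countably many $C^2$ submanifolds. For the diffuse part we only obtain patches of class $C^1$.
\end{rem}

\end{document}
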